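\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\oA}{\overline{\mathbf{A}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Qpr}{\mathbf{Q}^{\mathrm{pr}}_{\mu}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\argmin}{arg\,min}

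\title{Optimal Eigenvalue Bounds for Priorconditioned\\ Sparsity-Promoting Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsity-promoting methods for linear inverse problems solve a sequence of reweighted least squares problems, and priorconditioning clusters the spectra of these problems. Lindbloom, Pasha, Glaubitz, and Marzouk proved an upper bound on the priorconditioned eigenvalues for a general sparsifying transformation. We strengthen their theorem in two ways. First, for every forward operator and every transformation, we prove upper and lower bounds with the same dependence on the weights, and we identify the best weight-independent constants. This gives the exact number of outlying eigenvalues, which can be far smaller than the sparsity level. Second, for the discrete gradient in any dimension, we find the largest value an eigenvalue can take for a prescribed list of weights and prescribed singular values of the forward operator, up to factors in the value and the index that depend only on the dimension. In dimension at least two, the answer does not involve the grid size. Consequently, priorconditioned two-dimensional total variation regularization has condition numbers and conjugate gradient iteration counts that stay bounded under mesh refinement, uniformly as the smoothing parameter tends to zero.
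\end{abstract}

\noindent\textbf{Key words.} priorconditioning, eigenvalue clustering, sparsity, iteratively reweighted least squares, total variation, linear inverse problems

\section{Introduction}\label{sec:intro}

In many imaging problems, an unknown $\bx\in\R^N$ must be estimated from data $\bb=\bA\bx+\mathbf e$, where $\bA\in\R^{M\times N}$ is ill-conditioned and $\mathbf e$ is noise. To stabilize the estimate, one often assumes that $\bPsi\bx$ is sparse for some $\bPsi\in\R^{K\times N}$, such as a discrete gradient. Majorization minimization (MM) and hierarchical Bayesian methods then both lead to iteratively reweighted least squares (IRLS) problems
\begin{equation}\label{eq:IRLS}
\argmin_{\bx\in\R^N}\left\{\|\bA\bx-\bb\|_2^2+\mu\|\bW\bPsi\bx\|_2^2\right\},
\qquad \bW=\operatorname{diag}(\mathbf w),
\end{equation}
with $\mu>0$ and positive weights computed from the previous iterate. We call $\theta_k=w_k^{-2}$ the \emph{variances}. They are large on the estimated support of $\bPsi\bx$ and small elsewhere.

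\emph{Priorconditioning} changes variables so that the penalty in \eqref{eq:IRLS} becomes a squared Euclidean norm. It is widely used to accelerate Krylov methods; see \cite{ABH,CPSV,HHT}. Nishimura and Suchard \cite{NS} bounded the resulting eigenvalues for $\bPsi=\bI$. Lindbloom, Pasha, Glaubitz, and Marzouk \cite[Theorem 4.3]{LPGM} treated arbitrary $\bPsi$, and we know of no sharper result in that generality. Their theorem leaves two questions open. It has no nontrivial lower bound, so it does not say which large variances actually produce large eigenvalues. Moreover, its constant contains the reciprocal of the smallest nonzero eigenvalue of $\bPsi^T\bPsi$, which for a discrete gradient diverges as the grid is refined.

\subsection*{Our contribution}

We address both questions as follows.
\begin{enumerate}
\item For arbitrary $\bA$ and $\bPsi$, we show that each nontrivial eigenvalue, shifted by $\mu$, is comparable to one particular variance, uniformly over all weights. We find the best constants on both sides (Theorems \ref{thm:split} and \ref{thm:twosided}). The bound of \cite{LPGM} follows from a special case (Corollary \ref{cor:product}).
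\item For the gradient on a $d$-dimensional grid, we find the optimal bound in terms of the data used in \cite{LPGM}, namely the sorted variances and the singular values of $\bA$ (Theorem \ref{thm:gradient}). It is attained for \emph{every} choice of these data, up to factors depending only on $d$ in the value and the index.
\item For MM weights and $d\ge2$, we remove the grid-dependent factor from the bound of \cite{LPGM}. For two-dimensional total variation, this proves mesh-independent convergence of the conjugate gradient (CG) method in every IRLS step (Corollaries \ref{cor:cg} and \ref{cor:mesh}).
\end{enumerate}

\subsection*{Outline}

Section \ref{sec:background} recalls priorconditioning and the known bounds. Section \ref{sec:general} treats general sparsifying transformations, and Section \ref{sec:gradient} treats discrete gradients. Section \ref{sec:conclusion} discusses limitations and open problems. The longer proofs are given in Appendices \ref{app:split} and \ref{app:gradient}.

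\section{Background}\label{sec:background}

Throughout, $\lambda_i$ and $\sigma_i$ denote eigenvalues and singular values in nonincreasing order, continued by zeros. The sorted variances are $\theta_{(1)}\ge\dots\ge\theta_{(K)}$. We write $[K]=\{1,\dots,K\}$, $\|\cdot\|=\|\cdot\|_2$, and $\theta(T)=\sum_{k\in T}\theta_k$.

\subsection{Priorconditioning}

Let the columns of $\mathbf K$ be an orthonormal basis of $\ker(\bPsi)$, and let $\mathbf E=\bI-\mathbf K(\bA\mathbf K)^\dagger\bA$. The priorconditioned form of \eqref{eq:IRLS} has the normal matrix
\[
\Qpr=\oA^T\oA+\mu\bI_K,\qquad \oA=\bA\mathbf E(\bW\bPsi)^\dagger ;
\]
see \cite[\S4.1]{LPGM}. We study the shifted eigenvalues
\[
\nu_i=\nu_i(\bA,\bth)=\sigma_i(\oA)^2,\qquad\text{so that}\qquad \lambda_i(\Qpr)=\mu+\nu_i\quad(i\le K).
\]
Set
\[
\tA=\bA\mathbf E=\big(\bI-\bA\mathbf K(\bA\mathbf K)^\dagger\big)\bA,
\qquad
\En(\bx)=\|\bW\bPsi\bx\|^2=\sum_{k=1}^K\frac{[\bPsi\bx]_k^2}{\theta_k}.
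\]
Thus $\tA$ is $\bA$ followed by the orthogonal projection onto $(\bA\ker\bPsi)^\perp$. In particular, $\tA$ vanishes on $\ker(\bPsi)$ and $\|\tA\bx\|\le\|\bA\bx\|$.

\begin{lemma}\label{lem:minmax}
Let $t\ge0$ and $i\ge1$.
\begin{enumerate}
\item[(a)] We have $\nu_i\le t$ if and only if $\|\tA\bx\|^2\le t\,\En(\bx)$ on a subspace of $\R^N$ of codimension less than $i$.
\item[(b)] If $\En(\bx)>0$ and $\|\tA\bx\|^2\ge t\,\En(\bx)$ for all nonzero $\bx$ in a subspace of dimension $i$, then $\nu_i\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\oA\bW\bPsi\bx=\tA\bx$ for all $\bx$, and $\oA$ vanishes on $\col(\bW\bPsi)^\perp$. Both claims now follow from the Courant--Fischer theorem for $\oA^T\oA$.
\end{proof}

\subsection{Existing eigenvalue bounds}

Let $R=\rank(\bPsi)$. In our notation, \cite[Theorem 4.3]{LPGM} states that $\nu_i=0$ for $i>R$ and
\begin{equation}\label{eq:old}
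0\le\nu_i\le\frac{\min\left\{\theta_{(1)}\lambda_i(\bA^T\bA),\ \theta_{(i)}\lambda_1(\bA^T\bA)\right\}}{\lambda_R(\bPsi^T\bPsi)},\qquad i=1,\dots,R.
\end{equation}
For $\bPsi=\bI$, the mixed bound $\nu_{a+b-1}\le\theta_{(a)}\lambda_b(\bA^T\bA)$ is given in \cite{NS}, together with a refinement in which $\bA^T\bA$ is replaced by a principal submatrix.

\subsection{An illustrative example}\label{sub:example}

The \emph{discrete gradient} on the grid $V=\{1,\dots,n\}^d$, $n\ge2$, has one row for each edge $k=\{y,z\}$ between nearest neighbors, with $[\bPsi\bx]_k=x_y-x_z$. Here
\[
N=n^d,\qquad K\le dN,\qquad R=N-1,\qquad \lambda_R(\bPsi^T\bPsi)=4\sin^2\frac{\pi}{2n}\le\frac{\pi^2}{n^2}.
\]
For $d=2$, this is the transformation in the tomography experiment of \cite{LPGM}, with its zero rows omitted.

Take $d=2$, $n$ even, and $\bA=\bI$. Let $\theta_k=1$ on the $n$ edges that cross the vertical midline and $\theta_k=s<1$ elsewhere. These variances describe an image with one straight jump. The bound \eqref{eq:old} allows $n$ eigenvalues of size $n^2/\pi^2$, however small $s$ is. Theorem \ref{thm:split} below shows that in fact $\nu_1\to n/4$ and $\nu_2\to0$ as $s\to0$. Hence \eqref{eq:old} overestimates both the number and the size of the outliers by a factor of order $n$.

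\section{Analysis for general sparsifying transformations}\label{sec:general}

This section places no restriction on the shape or rank of $\bA$ and $\bPsi$.

\subsection{Separating the outliers from the cluster}

For $S\subseteq[K]$, let $\bPsi_{-S}$ be $\bPsi$ with the rows in $S$ set to zero, and define
\[
\mathcal X_S=\ker(\bPsi_{-S})=\{\bx:\operatorname{supp}(\bPsi\bx)\subseteq S\},
\qquad r(S)=\dim(\tA\mathcal X_S).
\]
The function $r$ is nondecreasing, and $r(S)\le\dim(\bPsi\mathcal X_S)\le|S|$. Let $\boldsymbol\Pi_S$ and $\bP_S$ be the orthogonal projectors onto $\bPsi\mathcal X_S$ and $(\bA\mathcal X_S)^\perp$, respectively, so that $\tA=\bP_\emptyset\bA$. Set
\[
\mathbf F_S=\tA\bPsi^\dagger\boldsymbol\Pi_S,\qquad
\mathbf G_S=\bP_S\bA\bPsi_{-S}^\dagger,\qquad
\omega_i(S)=\begin{cases}\sigma_i(\mathbf F_S)^2,& i\le r(S),\\ \sigma_{i-r(S)}(\mathbf G_S)^2,& i>r(S).\end{cases}
\]
None of these quantities depends on the weights. Since $\rank(\mathbf F_S)=r(S)$, we have $\omega_i(S)>0$ for $i\le r(S)$.

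\begin{theorem}\label{thm:split}
For all positive variances and every $S\subseteq[K]$,
\begin{align}
\nu_i&\ge\omega_i(S)\min_{k\in S}\theta_k&&\text{if } i\le r(S),\label{eq:low}\\
\nu_i&\le\omega_i(S)\max_{k\notin S}\theta_k&&\text{if } i>r(S),\label{eq:up}
\end{align}
where an empty maximum is zero. Both constants are optimal: if $\bth^{S,s}$ equals $1$ on $S$ and $s$ elsewhere, then, as $s\to0$,
\begin{equation}\label{eq:limits}
\nu_i(\bA,\bth^{S,s})\to\omega_i(S)\ \text{ for } i\le r(S),
\qquad
s^{-1}\nu_i(\bA,\bth^{S,s})\to\omega_i(S)\ \text{ for } i>r(S).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:split}.
\end{proof}

Weights that encode a support $S$ with sufficiently high contrast therefore produce exactly $r(S)$ outliers, whereas \eqref{eq:old} only shows that there are at most $|S|$. In Section \ref{sub:example}, $\mathcal X_S$ consists of the images that are constant on each half of the grid. Thus $r(S)=1$ and $\omega_1(S)=(N/4)/n=n/4$. The next result shows that \eqref{eq:up} is always at least as strong as \eqref{eq:old}.

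\begin{corollary}\label{cor:product}
Let $1\le a\le K$, $1\le b\le N$, $1\le c\le R$, and $i=a+b+c-2$. If $S$ indexes the $a-1$ largest variances, then
\begin{equation}\label{eq:product}
\nu_i\le\theta_{(a)}\,\omega_i(S)\le\frac{\theta_{(a)}\,\lambda_b(\bA^T\bA)}{\lambda_{R-c+1}(\bPsi^T\bPsi)}.
\end{equation}
\end{corollary}

\begin{proof}
Since $r(S)\le a-1<i$, the first inequality is \eqref{eq:up}. For the second, put $\bx'=\bPsi^\dagger\bPsi\bx$ and impose $i-1$ linear conditions on $\bx$. We require that $\bPsi\bx$ vanish on $S$, that $\bx'$ be orthogonal to the leading $b-1$ right singular vectors of $\bA$, and that $\bx'$ be orthogonal to the eigenvectors of the $c-1$ smallest nonzero eigenvalues of $\bPsi^T\bPsi$. Then
\[
\|\tA\bx\|^2\le\|\bA\bx'\|^2\le\lambda_b(\bA^T\bA)\|\bx'\|^2
\le\frac{\lambda_b(\bA^T\bA)}{\lambda_{R-c+1}(\bPsi^T\bPsi)}\|\bPsi\bx\|^2 .
\]
For the variances $\bth^{S,s}$, these $\bx$ satisfy $\|\bPsi\bx\|^2=s\,\En(\bx)$. Now apply Lemma \ref{lem:minmax}(a) and \eqref{eq:limits}.
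\end{proof}

The two bounds in \eqref{eq:old} are the cases $(a,b,c)=(1,i,1)$ and $(i,1,1)$. For $\bPsi=\bI$, the outer inequality in \eqref{eq:product} is the mixed bound of \cite{NS}, and $\mathbf G_S^T\mathbf G_S$ replaces the principal submatrix used there by a Schur complement.

\begin{remark}[The oblique projector]
The proof of \eqref{eq:old} in \cite{LPGM} uses $\lambda_1(\mathbf E^T\mathbf E)\le1$, which fails when the projector $\mathbf E$ is not orthogonal. The proof above needs only $\|\bA\mathbf E\bx\|\le\|\bA\bx\|$, so \eqref{eq:old} is correct as stated.
\end{remark}

\subsection{Two-sided bounds for arbitrary weights}

The variances need not split into two groups. Let $\rho=\rank(\tA)=r([K])$, and define
\[
\tau_i=\max\big\{t>0:\ r(\{k:\theta_k\ge t\})\ge i\big\},\qquad i=1,\dots,\rho.
\]
If indices are added to $S$ in order of decreasing variance, then $\tau_i$ is the variance at which $r(S)$ reaches $i$. In particular, $\tau_i\le\theta_{(i)}$.

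\begin{theorem}\label{thm:twosided}
For $i=1,\dots,\rho$, let
\[
\ell_i=\min_{S:\ r(S)\ge i}\omega_i(S)>0,\qquad u_i=\max_{S:\ r(S)<i}\omega_i(S)<\infty .
\]
Then, for all positive weights,
\begin{equation}\label{eq:twosided}
\mu+\ell_i\tau_i\le\lambda_i(\Qpr)\le\mu+u_i\tau_i,
\end{equation}
and the other $K-\rho$ eigenvalues equal $\mu$. For every $\bA$, $\bPsi$, and $i$, the constants $\ell_i$ and $u_i$ are the best ones that do not depend on the weights.
\end{theorem}

\begin{proof}
The set $\{k:\theta_k\ge\tau_i\}$ has $r\ge i$, and \eqref{eq:low} gives the lower bound. The set $\{k:\theta_k>\tau_i\}$ has $r<i$, and \eqref{eq:up} gives the upper bound. Moreover, $\rank(\oA)=\rho$. For optimality, let $0<s<1$. The variances $\bth^{S,s}$ have $\tau_i=1$ if $r(S)\ge i$, and $\tau_i=s$ otherwise. In both cases $\nu_i/\tau_i\to\omega_i(S)$ by \eqref{eq:limits}. Choose $S$ to attain $\ell_i$ or $u_i$.
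\end{proof}

\begin{remark}[Graphs and related work]
If $\bPsi$ is the gradient on a connected graph and $\bA$ is injective, then $r(S)+1$ is the number of components left after deleting the edges in $S$. By Kruskal's algorithm, the $\tau_i$ are then the sorted variances on a minimum-variance spanning tree. Counting extreme eigenvalues by connected regions is familiar from high-contrast diffusion problems \cite{GH}. Weight-independent constants given by extrema over row subsets also occur in the theory of scaled pseudoinverses \cite{OL,St}.
\end{remark}

\section{Analysis for discrete gradients}\label{sec:gradient}

The constants in \eqref{eq:twosided} are optimal for each $\bPsi$, but they do not show what happens under grid refinement. From now on, $\bPsi$ is the discrete gradient of Section \ref{sub:example}. We ask how large $\nu_i$ can be when only the data in \eqref{eq:old} are known. That is, we study
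\[
\nu_i^{\max}=\max_{\pi,\mathbf O}\ \nu_i(\bA\mathbf O,\bth\circ\pi)\ \ge\ \nu_i(\bA,\bth),
\]
where $\pi$ runs over the permutations of the edges and $\mathbf O$ over the orthogonal $N\times N$ matrices.

\subsection{The optimal bound}

For $d\ge2$ and $j\ge0$, set
\[
a_j=2^{-(3/2)^j}\quad\text{if } d=2,\qquad a_j=2^{-j-1}\quad\text{if } d\ge3 .
\]
Given a level $t>0$, divide the edges into the \emph{bands}
\[
I_0=\{k:\theta_k>a_0t\},\qquad I_j=\{k:a_jt<\theta_k\le a_{j-1}t\}\quad(j\ge1).
\]
Give edge $k$ the \emph{mass} $\min\{1,\theta_k/t\}^{d/2}$, and add up the integer parts of the band masses:
\begin{equation}\label{eq:count}
\Nc(t)=\sum_{j\ge0}\Big\lfloor\sum_{k\in I_j}\min\{1,\theta_k/t\}^{d/2}\Big\rfloor .
\end{equation}
Note that $\Nc(t)=K$ for small $t$ and $\Nc(t)=0$ for large $t$. For $1\le i\le K$, define
\[
\Gamma_i=\frac{N}{i^2}\sum_{k\ge i}\theta_{(k)}\quad\text{if } d=1,
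\qquad
\Gamma_i=\sup\{t>0:\Nc(t)\ge i\}\quad\text{if } d\ge2,
\]
and put $\Gamma_i=0$ for $i>K$. This sequence is nonincreasing and does not depend on how the variances are placed on the grid.

\begin{theorem}\label{thm:gradient}
For each $d\ge1$ there is an integer $C=C(d)$ such that, for every $n\ge2$, every $\bA$, all positive variances, and $i=1,\dots,N-1$,
\begin{equation}\label{eq:gradient}
C^{-1}\lambda_i(\bA^T\bA)\,\Gamma_{Ci}\ \le\ \nu_i^{\max}\ \le\ C\,\lambda_{\lceil i/2\rceil}(\bA^T\bA)\,\Gamma_{\lceil i/C\rceil}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:gradient}.
\end{proof}

For $d\ge2$ and $0<q\le d/2$, dropping the integer parts in \eqref{eq:count} gives $\Nc(t)\le t^{-q}\|\bth\|_q^q$. Hence $\Gamma_i\le\|\bth\|_q\,i^{-1/q}$, and
\begin{equation}\label{eq:lq}
\lambda_i(\Qpr)\le\mu+C^{1+1/q}\,\lambda_{\lceil i/2\rceil}(\bA^T\bA)\,\|\bth\|_q\,i^{-1/q}.
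\end{equation}
Inserting $\theta_{(i)}\le\|\bth\|_q\,i^{-1/q}$ into \eqref{eq:old} gives a bound of the same form, but with $\lambda_1(\bA^T\bA)$ and with a constant of at least $n^2/\pi^2$. For the example of Section \ref{sub:example} with $s\le1/n$, the choice $q=1$ yields the correct order $\nu_1=O(n)$. In one dimension, the lower bound in \eqref{eq:gradient} shows that a dependence on the grid size cannot be avoided.

The theorem is finer than \eqref{eq:lq}. For instance, let $d\ge3$ and $\theta_{(k)}=k^{-2/d}$. For $t\ge2$, the indices in each band lie within a factor $2^{d/2}$ of each other, so each band has mass $O(t^{-d/2})$. Thus $\Gamma_1=O(1)$, although $\|\bth\|_q\to\infty$ with $n$ for every $q\le d/2$.

\begin{remark}[Relation to spectral theory]
For $\bA=\bI$ and $q=d/2$, \eqref{eq:lq} is a lattice version of a classical type of estimate for elliptic operators; see \cite{BS,GY}, and \cite{RS} for lattice Schr\"odinger operators. Sums that omit all terms below a threshold, and doubly exponential scales in two dimensions, appear in the bound of Grigor'yan and Nadirashvili \cite{GN} for Schr\"odinger operators. There the scales are spatial annuli, whereas our bands group the values of the leading coefficient. Our upper bound uses Maz'ya's truncation method \cite{Ma} and the covering method of Birman, Solomyak, and Rozenblum; see \cite{BS}. What we add is the quantity \eqref{eq:count} and the proof that it is both an upper bound and attainable for every list of variances.
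\end{remark}

\subsection{Application to MM weights}

For $0<p\le1$ and $\varepsilon>0$, the MM variances at an iterate $\bx$ and the smoothed penalty are
\[
\theta_k=\big([\bPsi\bx]_k^2+\varepsilon^2\big)^{(2-p)/2},\qquad
\mathcal R(\bx)=\sum_{k=1}^K\big([\bPsi\bx]_k^2+\varepsilon^2\big)^{p/2}.
\]

\begin{corollary}\label{cor:cg}
Let $d\ge2$ and $\chi=\|\bA\|^2\mathcal R(\bx)^{(2-p)/p}/\mu$. There is a constant $C=C(d,p)$ such that the MM weights at any $\bx$ give
\begin{equation}\label{eq:mm}
1\le\lambda_i(\Qpr)/\mu\le1+C\chi\,i^{-(2-p)/p},\qquad i=1,\dots,K.
\end{equation}
For $0<\delta<1$ and $L=\log(2/\delta)$, CG in exact arithmetic reduces the $\Qpr$-norm of the error by the factor $\delta$ within $C\big(L+\chi^{p/(2+p)}L^{2p/(2+p)}\big)$ steps.
\end{corollary}

\begin{proof}
For $q=p/(2-p)\le1$ we have $\|\bth\|_q^q=\mathcal R(\bx)$, so \eqref{eq:mm} follows from \eqref{eq:lq}. The rest is the standard removal of outliers \cite{AL,SW}. Multiply $\prod_{i\le m}(1-\lambda/\lambda_i(\Qpr))$ by the degree-$m$ Chebyshev polynomial of the interval $[\mu,\mu(1+C\chi m^{-1/q})]$, normalized to equal one at zero. (If $m\ge K$, CG has already terminated.) The first factor vanishes at the $m$ largest eigenvalues and lies in $[0,1]$ at the others. By the polynomial optimality of CG, the relative error after $2m$ steps is at most
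\[
2\exp\Big(-2m\big/\sqrt{1+C\chi m^{-1/q}}\Big).
\]
This is at most $\delta$ once $m\ge L$ and $m^{(2+p)/(2p)}\ge L\sqrt{C\chi}$.
\end{proof}

Now consider total variation regularization of $n\times n$ pixel images on the unit square. If $\bA$ is the restriction to pixel images of an operator $L^2((0,1)^2)\to\R^M$ of norm $\alpha$, then $\|\bA\|\le\alpha/n$. The anisotropic total variation of a pixel image is $\|\bPsi\bx\|_1/n$, so a fixed continuous model corresponds to $\mu=\mu_0/n$.

\begin{corollary}\label{cor:mesh}
Let $d=2$, $p=1$, $\|\bA\|\le\alpha/n$, $\mu=\mu_0/n$, and $0<\varepsilon\le\varepsilon_0/n$. Run the IRLS iteration \eqref{eq:IRLS} with MM weights from $\bx_0=\mathbf 0$. Then, in every step and for all $i$,
\[
1\le\frac{\lambda_i(\Qpr)}{\mu}\le1+\frac{C\chi_0}{i},\qquad
\chi_0=\frac{\alpha^2(\|\bb\|^2+4\mu_0\varepsilon_0)}{2\mu_0^2},
\]
and the CG iteration count in Corollary \ref{cor:cg} is at most $C(L+\chi_0^{1/3}L^{2/3})$. Here $C$ is an absolute constant.
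\end{corollary}

\begin{proof}
Let $\mathcal J(\bx)=\|\bA\bx-\bb\|^2+2\mu\mathcal R(\bx)$. By concavity of the square root, the objective in \eqref{eq:IRLS} plus a constant majorizes $\mathcal J$ and agrees with it at the current iterate. Hence every iterate $\bx$ satisfies
\[
2\mu\mathcal R(\bx)\le\mathcal J(\mathbf 0)=\|\bb\|^2+2\mu K\varepsilon\le\|\bb\|^2+4\mu_0\varepsilon_0 .
\]
Thus $\chi\le\chi_0$, and Corollary \ref{cor:cg} applies.
\end{proof}

These bounds do not depend on $n$, on $\varepsilon$, or on the IRLS step. In the same scaling, the condition number bound that follows from \eqref{eq:old} grows linearly in $n$ whenever the iterate has a jump of fixed height.

\section{Conclusion and outlook}\label{sec:conclusion}

We have determined how each priorconditioned eigenvalue depends on the weights, with the best weight-independent constants for every forward operator and sparsifying transformation. For discrete gradients, we have also found the optimal bound in terms of the sorted weights and singular values, which gives mesh independence for two-dimensional total variation.

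Some limitations remain. The constants in Theorem \ref{thm:twosided} are extrema over exponentially many sets, although Theorem \ref{thm:split} can be evaluated for any single set. Our constant $C(d)$ is large, so on a given grid \eqref{eq:gradient} need not be numerically smaller than \eqref{eq:product}. Finally, the CG estimates concern one least squares problem at a time and do not include the cost of applying $(\bW\bPsi)^\dagger$. It would be useful to extend them to the projection methods of \cite{LPGM}, which update the weights at every enlargement of the subspace, and to extend Theorem \ref{thm:gradient} to higher-order differences.

\appendix

\section{Proof of Theorem \ref{thm:split}}\label{app:split}

Write $r=r(S)$. Since $\tA$ vanishes on $\ker(\bPsi)$ and $\bP_S\bA$ vanishes on $\mathcal X_S$,
\begin{equation}\label{eq:ident}
\tA\bx=\mathbf F_S\bPsi\bx\quad(\bx\in\mathcal X_S),\qquad
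\bP_S\tA\bx=\bP_S\bA\bx=\mathbf G_S\bPsi_{-S}\bx\quad(\bx\in\R^N).
\end{equation}

\emph{Lower bound.} Let $i\le r$. The leading $i$ right singular vectors of $\mathbf F_S$ lie in $\bPsi\mathcal X_S$. Their images under $\bPsi^\dagger$ span an $i$-dimensional subspace of $\mathcal X_S$. On it, $\En$ is positive definite and
\[
\|\tA\bx\|^2\ge\omega_i(S)\|\bPsi\bx\|^2\ge\omega_i(S)\big(\min_{k\in S}\theta_k\big)\En(\bx).
\]
Lemma \ref{lem:minmax}(b) gives \eqref{eq:low}.

\emph{Upper bound.} Let $i=r+j$ with $j\ge1$. The matrix $\bP_\emptyset-\bP_S$ is the orthogonal projector onto $\tA\mathcal X_S$, so it has rank $r$. Require that $(\bP_\emptyset-\bP_S)\bA\bx=\mathbf 0$ and that $\bPsi_{-S}\bx$ be orthogonal to the leading $j-1$ right singular vectors of $\mathbf G_S$. This defines a subspace of codimension less than $i$, on which
\[
\|\tA\bx\|^2=\|\mathbf G_S\bPsi_{-S}\bx\|^2\le\omega_i(S)\|\bPsi_{-S}\bx\|^2\le\omega_i(S)\big(\max_{k\notin S}\theta_k\big)\En(\bx).
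\]
Lemma \ref{lem:minmax}(a) gives \eqref{eq:up}.

\emph{First limit.} Take the variances $\bth^{S,s}$. Let $\mathbf D$ be the positive semidefinite operator on $\col(\bPsi)$ with quadratic form $\sum_{k\notin S}z_k^2$. Its kernel is $\bPsi\mathcal X_S$. For $\mathbf z=\bPsi\bx$, we have
\[
\tA\bx=\tA\bPsi^\dagger\mathbf z,\qquad \En(\bx)=\langle\mathbf z,\mathbf H_s\mathbf z\rangle,\qquad \mathbf H_s=\bI+(s^{-1}-1)\mathbf D .
\]
Therefore $\nu_i=\sigma_i(\tA\bPsi^\dagger\mathbf H_s^{-1/2})^2$, where the operator acts on $\col(\bPsi)$. As $s\to0$, $\mathbf H_s^{-1/2}$ converges to the orthogonal projector onto $\ker(\mathbf D)$. Hence $\nu_i\to\sigma_i(\mathbf F_S)^2$.

\emph{Second limit.} Let $i=r+j$ with $j\ge1$. By \eqref{eq:up}, $\nu_i/s\le\omega_i(S)$, so we may assume $\omega_i(S)>0$. Fix $0<t<\omega_i(S)$. Choose an $r$-dimensional subspace $U_1\subseteq\mathcal X_S$ on which $\tA$ is injective. The leading $j$ right singular vectors of $\mathbf G_S$ lie in $\col(\bPsi_{-S})$, and their images under $\bPsi_{-S}^\dagger$ span a $j$-dimensional subspace $U_2\perp\mathcal X_S$.

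The form $\|\tA\bx\|^2-t\|\bPsi_{-S}\bx\|^2$ is positive definite on $U_1\oplus U_2$. Indeed, if the $U_2$-component of $\bx$ is nonzero, then \eqref{eq:ident} gives $\|\tA\bx\|^2\ge\omega_i(S)\|\bPsi_{-S}\bx\|^2>0$. Otherwise $\bPsi_{-S}\bx=\mathbf 0$, and $\tA$ is injective on $U_1$. Since $s\,\En(\bx)\to\|\bPsi_{-S}\bx\|^2$ uniformly on the unit sphere, the form $\|\tA\bx\|^2-ts\,\En(\bx)$ is also positive definite on $U_1\oplus U_2$ for small $s$. Moreover, $\tA\bx\ne\mathbf 0$ implies $\En(\bx)>0$. Lemma \ref{lem:minmax}(b) yields $\nu_i/s\ge t$ for small $s$, and we let $t\uparrow\omega_i(S)$. \qed

\section{Proof of Theorem \ref{thm:gradient}}\label{app:gradient}

In this appendix, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\subsection{Reduction to the identity operator}

Let $\gamma_i=\nu_i(\bI,\bth)=\lambda_i((\bPsi^T\bW^2\bPsi)^\dagger)$. For $\bA=\bI$, we have $\tA\bx=\bx-\bar x\mathbf 1$, where $\bar x$ is the mean of $\bx$.

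\begin{proposition}\label{prop:identity}
There is an integer $C_0=C_0(d)$ with the following properties.
\begin{enumerate}
\item[(a)] $\gamma_{C_0(l-1)+1}\le C_0\Gamma_l$ for $1\le l\le K$.
\item[(b)] If $m\ge1$ and $C_0m\le K$, then $\gamma_m\ge\Gamma_{C_0m}/C_0$ after a suitable permutation of the variances.
\end{enumerate}
\end{proposition}

Both statements remain true when $C_0$ is increased. We first deduce the theorem from them, with $C=2C_0$.

Let $j=\lceil i/2\rceil$. By Lemma \ref{lem:minmax}(a), $\|\bx-\bar x\mathbf 1\|^2\le\gamma_j\En(\bx)$ on a subspace of codimension less than $j$. Require in addition that $\bx-\bar x\mathbf 1$ be orthogonal to the leading $j-1$ right singular vectors of $\bA$. Since $\|\tA\bx\|\le\|\bA(\bx-\bar x\mathbf 1)\|$ and $2j-2<i$, we obtain $\nu_i\le\lambda_j(\bA^T\bA)\gamma_j$. Part (a) with $l=\lceil j/C_0\rceil=\lceil i/(2C_0)\rceil$ now bounds $\nu_i$ by the right-hand side of \eqref{eq:gradient}, which does not depend on $\pi$ or $\mathbf O$.

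The lower bound is trivial if $C_0i>K$. Otherwise, take the permutation from (b) with $m=i$. Let $\mathbf u_1,\dots,\mathbf u_N$ be orthonormal eigenvectors for $\gamma_1,\dots,\gamma_N$, so that $\mathbf u_N$ is constant. Choose $\mathbf O$ such that $\mathbf O^T\bA^T\bA\mathbf O\mathbf u_j=\lambda_j(\bA^T\bA)\mathbf u_j$ for all $j$. For $\bx\in\operatorname{span}\{\mathbf u_1,\dots,\mathbf u_i\}$, the vector $\bA\mathbf O\bx$ is orthogonal to $\bA\mathbf O\mathbf 1$, and $\|\bA\mathbf O\bx\|^2\ge\lambda_i(\bA^T\bA)\gamma_i\En(\bx)$. Lemma \ref{lem:minmax}(b) gives the lower bound in \eqref{eq:gradient}.

It remains to prove Proposition \ref{prop:identity}.

\subsection{The upper bound for $d\ge2$}

A \emph{box} is a product $B\subseteq V$ of integer intervals whose cardinalities lie in $[s,2s]$ for some $s\ge1$. The edges of $B$ are those with both ends in $B$, and $\En_B$ is the part of $\En$ coming from these edges. For $U\subseteq B$, let $\partial U$ be the set of edges joining $U$ to $B\setminus U$. We need a standard isoperimetric inequality (compare \cite{BL}) and include its proof.

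\begin{lemma}\label{lem:iso}
If $U\subseteq B$ and $|U|\le|B|/2$, then $|\partial U|\ge|U|^{1-1/d}/8$.
\end{lemma}

\begin{proof}
Suppose first that $|U|\le(s/2)^d$. The Loomis--Whitney inequality \cite{LW} says that $|U|^{d-1}$ is at most the product of the cardinalities of the $d$ projections of $U$ along the coordinate axes. So, in some direction, at least $|U|^{1-1/d}$ lines of $B$ meet $U$. At most $|U|/s\le|U|^{1-1/d}/2$ of them lie entirely in $U$, and each of the others contains an edge of $\partial U$.

Now let $|U|>(s/2)^d$. Join each ordered pair of vertices of $B$ by the shortest path that changes the coordinates in order. Each edge lies on at most $2s|B|$ of these paths. At least $|U||B|/2$ of the paths cross $\partial U$. Hence $|\partial U|\ge|U|/(4s)\ge|U|^{1-1/d}/8$.
\end{proof}

The main step is a Poincar\'e inequality that requires a bound on the mass of each band, but none on the total mass.

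\begin{lemma}\label{lem:poincare}
Let $t=1$. Suppose that, for every $j$, the edges of the box $B$ that belong to $I_j$ have total mass less than $1$. Then, with $\bar x_B$ the mean of $\bx$ on $B$,
\[
\sum_{y\in B}(x_y-\bar x_B)^2\le C\,\En_B(\bx)\qquad\text{for all }\bx .
\]
\end{lemma}

\begin{proof}
Every edge of $B$ has mass less than $1$. Hence $\theta_k<1$, and the mass equals $\theta_k^{d/2}$.

\emph{Step 1: Sums of variances.} We claim that, if $v\ge1$ and $T$ is a set of at most $16dv$ edges of $B$, then some $T_0\subseteq T$ satisfies
\begin{equation}\label{eq:trim}
|T_0|\le v^{1-1/d}/16,\qquad \theta(T\setminus T_0)\le Cv^{1-2/d}.
\end{equation}
The edges with $\theta_k\le v^{-2/d}$ contribute at most $16dv^{1-2/d}$ to $\theta(T)$, so only the other edges matter.

For $d\ge3$, take $T_0=\emptyset$. The other edges lie in bands $I_j$ with $2^j<v^{2/d}$. Writing $\theta_k=\theta_k^{d/2}\theta_k^{1-d/2}$, we see that band $I_j$ contributes at most $2^{(j+1)(d/2-1)}$. These terms form a geometric series with sum at most $Cv^{1-2/d}$.

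For $d=2$, let $T_0=\{k\in T:\theta_k>v^{-1/4}\}$. Band $I_j$ contains fewer than $1/a_j$ edges of $B$. If $j\ge1$ and $I_j$ meets $T_0$, then $1/a_j=a_{j-1}^{-3/2}<v^{3/8}$. Since $a_{j-1}/a_j\ge\sqrt2$, summation gives $|T_0|\le2+4v^{3/8}$. This is at most $v^{1/2}/16$ for all $v\ge v_0$, where $v_0$ is an absolute constant. Since $a_{j+4}<a_j^4$, the variances in $(v^{-1},v^{-1/4}]$ lie in at most five bands, and so they sum to at most $5$. This proves \eqref{eq:trim} for $v\ge v_0$. For $v<v_0$, take $T_0=\emptyset$ and use $\theta(T)\le|T|\le32v_0$.

\emph{Step 2: A capacity estimate.} Let $g:B\to[0,1]$ equal $1$ on at least $v\ge1$ vertices, and suppose that its support has at most $\min\{8v,|B|/2\}$ vertices. We claim that
\begin{equation}\label{eq:cap}
\En_B(g)\ge cv .
\end{equation}
The set $T$ of edges of $B$ on which $\bPsi g\neq0$ has at most $16dv$ elements. Take $T_0$ from Step 1. For $0<h<1$, Lemma \ref{lem:iso} shows that $\partial\{g>h\}$ has at least $v^{1-1/d}/8$ edges, and all of them lie in $T$. Integration in $h$ and the Cauchy--Schwarz inequality give
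\[
\frac{v^{1-1/d}}{16}\le\int_0^1\big|\partial\{g>h\}\setminus T_0\big|\,dh
=\sum_{k\in T\setminus T_0}\big|[\bPsi g]_k\big|
\le\theta(T\setminus T_0)^{1/2}\,\En_B(g)^{1/2}.
\]
Together with \eqref{eq:trim}, this proves \eqref{eq:cap}.

\emph{Step 3: Truncation.} Let $u\ge0$ be supported on at most half of $B$. For $l\in\mathbb Z$, set
\[
v_l=|\{u>2^l\}|,\qquad g_l=\min\{1,(2^{-l}u-1)_+\},
\]
and let $\Sigma=\sum_l4^lv_l<\infty$. Then $\|u\|^2\le4\Sigma$. Also, $u=\sum_l2^lg_l$, and along each edge all $g_l$ change in the same direction. Therefore $\sum_l4^l\En_B(g_l)\le\En_B(u)$.

Call $l$ \emph{regular} if $0<v_l\le8v_{l+1}$. For regular $l$, \eqref{eq:cap} gives $v_{l+1}\le C\En_B(g_l)$. For all other $l$, we have $4^{l+1}v_{l+1}\le4^lv_l/2$. Hence
\[
\Sigma=\sum_l4^{l+1}v_{l+1}\le C\,\En_B(u)+\Sigma/2,
\]
and so $\|u\|^2\le C\En_B(u)$.

Finally, subtract from $\bx$ a median on $B$, and apply this inequality to the positive and negative parts. Their energies sum to at most $\En_B(\bx)$. Replacing the median by the mean can only decrease the sum of squares.
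\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:identity}(a) for $d\ge2$]
We show that, for every $t>0$,
\begin{equation}\label{eq:counting}
\gamma_{2\cdot3^d\Nc(t)+1}\le Ct .
\end{equation}
This suffices, because $\Nc(t)\le l-1$ for all $t>\Gamma_l$. By homogeneity we may take $t=1$. If $\Nc(1)=0$, then Lemma \ref{lem:poincare} applies to $B=V$ and gives \eqref{eq:counting}. So assume $\Nc(1)\ge1$.

Call a band \emph{heavy} if its mass is at least $1$. Let $\xi(B)$ be the total mass of those edges of $B$ that lie in heavy bands. Then $1\le\xi(V)\le2\Nc(1)$, and Lemma \ref{lem:poincare} applies to every box with $\xi(B)<1$.

For $y\in V$ and an integer $0\le\varrho\le n-1$, the set $B(y,\varrho)=\{z\in V:|z-y|_\infty\le\varrho\}$ is a box, since its sides have between $\varrho+1$ and $2\varrho+1$ vertices. Let $\varrho_y$ be the largest $\varrho$ with $\xi(B(y,\varrho))<1$. It exists and is less than $n-1$, because $B(y,0)$ has no edges and $B(y,n-1)=V$. Put $B_y=B(y,\varrho_y)$ and $B_y^+=B(y,\varrho_y+1)$, so that $\xi(B_y)<1\le\xi(B_y^+)$.

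Select centers one at a time until their boxes $B_y$ cover $V$, always taking an uncovered vertex with the largest $\varrho_y$. Any two selected centers satisfy
\begin{equation}\label{eq:sep}
|y-y'|_\infty>\max\{\varrho_y,\varrho_{y'}\}.
\end{equation}
Suppose that $z\in B_y^+\cap B_{y'}^+$ and that $y-z$ and $y'-z$ have the same sign pattern in $\{-,0,+\}^d$. In each coordinate, these two vectors are then both zero, or are integers of equal sign with modulus between $1$ and $\max\{\varrho_y,\varrho_{y'}\}+1$. This contradicts \eqref{eq:sep}. Thus each vertex, and hence each edge, belongs to at most $3^d$ of the selected $B_y^+$. Since $\xi(B_y^+)\ge1$, there are at most $3^d\xi(V)\le2\cdot3^d\Nc(1)$ centers.

If $\bx$ has mean zero on each selected $B_y$, then Lemma \ref{lem:poincare} gives
\[
\|\bx-\bar x\mathbf 1\|^2\le\|\bx\|^2\le C\sum_{y\text{ selected}}\En_{B_y}(\bx)\le3^dC\,\En(\bx).
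\]
Lemma \ref{lem:minmax}(a) now yields \eqref{eq:counting}.
\end{proof}

\subsection{The lower bound for $d\ge2$}

We use the following observation, which holds in every dimension.

\begin{lemma}\label{lem:bumps}
Let $g_1,\dots,g_m$ be nonzero vectors with disjoint supports that together contain at most $N/2$ vertices. Suppose that the vectors $\bPsi g_j$ also have disjoint supports and that $\|g_j\|^2\ge t\,\En(g_j)$ for all $j$. Then $\gamma_m\ge t/2$.
\end{lemma}

\begin{proof}
Every $\bx$ in their span satisfies $\|\bx\|^2\ge t\,\En(\bx)$. By the Cauchy--Schwarz inequality, $N\bar x^2\le\|\bx\|^2/2$, so that $\|\bx-\bar x\mathbf 1\|^2\ge\|\bx\|^2/2$. Apply Lemma \ref{lem:minmax}(b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:identity}(b) for $d\ge2$]
Let $C_0\ge4d\cdot16^d$. Choose $t>\Gamma_{C_0m}/2$ with $\Nc(t)\ge C_0m$, and rescale so that $t=1$. It suffices to find a permutation with $\gamma_m\ge c$, where $c$ does not depend on $C_0$.

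A \emph{packet} is a subset of a single band with mass in $[1,2)$. Each edge has mass at most $1$, so we can remove packets from a band until less than unit mass remains. This produces at least $\Nc(1)/2\ge C_0m/2$ disjoint packets. Call a packet \emph{large} if it has at least $p_0$ edges and \emph{small} otherwise. The constant $p_0=p_0(d)\ge2^{1+d/2}$ is fixed below. We use the variances in the packets to build \emph{bumps}. These are nonzero vectors $g$ with $\|g\|^2\ge c\,\En(g)$ such that $g$ and $\bPsi g$ are supported in a cube whose side is a power of two.

\emph{Step 1: A bump from $2d$ small packets.} Each small packet contains a variance larger than $1/p_0$. Place $2d$ such variances on the edges at an interior vertex of a cube of side $4$. The indicator $g$ of this vertex has $\|g\|^2=1$ and $\En(g)\le2dp_0$.

\emph{Step 2: A bump from one large packet $P$.} The edges in $I_0$ have mass larger than $2^{-d/2}$, so $P\subseteq I_j$ for some $j\ge1$. List the variances in $P$ as $\vartheta_1\ge\vartheta_2\ge\cdots$, continued by zeros. We claim that
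\begin{equation}\label{eq:packet}
\theta(P)\ge\tfrac12|P|^{1-2/d},\qquad |P|^{1-1/d}\vartheta_1\le2|P|^{-1/(3d)}\theta(P).
\end{equation}
For $d=2$, we have $1\le\theta(P)<2$. Hence $a_j<2/|P|$ and $\vartheta_1\le a_{j-1}=a_j^{2/3}\le2|P|^{-2/3}$, which gives \eqref{eq:packet}. For $d\ge3$, we have $\vartheta_1\ge|P|^{-2/d}$, and all variances in $P$ are at least $\vartheta_1/2$. Hence $\theta(P)\ge|P|\vartheta_1/2$, which again gives \eqref{eq:packet}.

Let $s$ be the power of two with $|P|^{1/d}\le s<2|P|^{1/d}$, and put $H=2d(4s)^{d-1}\le C|P|^{1-1/d}$. By \eqref{eq:packet}, we can fix $p_0$ so large that $H\vartheta_1\le\theta(P)/2$ for all large packets. Set $\eta_l=\vartheta_{lH}$ for $l=1,\dots,s$, and $\eta=\sum_l\eta_l$. Since $|P|\le sH$ and the $\vartheta_k$ are nonincreasing,
\[
\eta\ge\frac1H\sum_{k>H}\vartheta_k\ge\frac{\theta(P)}H-\vartheta_1\ge\frac{\theta(P)}{2H}.
\]

A cube of side $4s$ contains a full $\ell_\infty$-ball of radius $2s-1$ about some vertex $z$. For $l=1,\dots,s$, the $l$th \emph{layer} consists of the edges that join vertices at $\ell_\infty$-distances $s+l-2$ and $s+l-1$ from $z$. It has at most $H$ edges. Whenever $\eta_l>0$, fill this layer with variances from $\vartheta_{(l-1)H+1},\dots,\vartheta_{lH}$, all of which are at least $\eta_l$. Let $g$ be the function of the distance from $z$ that equals $1$ up to distance $s-1$, drops by $\eta_l/\eta$ across the $l$th layer, and vanishes from distance $2s-1$ on. Then $\|g\|^2\ge s^d\ge|P|$, while \eqref{eq:packet} gives
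\[
\En(g)\le\sum_{l:\ \eta_l>0}\frac{H}{\eta_l}\Big(\frac{\eta_l}{\eta}\Big)^2=\frac H\eta\le\frac{2H^2}{\theta(P)}\le C|P| .
\]
So $g$ is a bump, and its cube has at most $8^d|P|$ vertices.

\emph{Step 3: Packing.} If at least $C_0m/4$ packets are small, then Step 1 gives $m$ bumps, and their cubes have $4^dm\le4^dK/C_0$ vertices in total. Otherwise, at least $C_0m/4$ packets are large. The $m$ of them with the fewest edges then contain at most $4K/C_0$ edges together. Step 2 turns them into $m$ bumps, whose cubes have at most $4\cdot8^dK/C_0$ vertices in total. Since $K\le dN$, the total is at most $2^{-d}N$ in both cases.

Let $n'$ be the power of two with $n/2<n'\le n$. Place the cubes in $\{1,\dots,n'\}^d$ at dyadic positions, in order of decreasing side length. This is always possible: at each stage the free region is nonempty and is a union of dyadic cubes of the current side length. Put the unused variances on the unassigned edges in any order. Lemma \ref{lem:bumps} gives $\gamma_m\ge c$.
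\end{proof}

\subsection{The one-dimensional case}

\begin{proof}[Proof of Proposition \ref{prop:identity} for $d=1$]
(a) Let $\Theta=\sum_{k\ge l}\theta_{(k)}$. We cut the path in three rounds. First, delete the $l-1$ edges with the largest variances. Second, scan the remaining edges from left to right while summing their variances. Whenever an edge takes the sum above $\Theta/l$, delete it and reset the sum. This happens at most $l-1$ times. Third, delete at most $l-1$ further edges so that every piece has at most $\lceil N/l\rceil\le2N/l$ vertices.

There are now at most $3(l-1)+1$ pieces. On each piece $B$, the Cauchy--Schwarz inequality gives
\[
\sum_{y\in B}(x_y-\bar x_B)^2\le\frac{2N}l\cdot\frac\Theta l\,\En_B(\bx)=2\Gamma_l\,\En_B(\bx).
\]
Requiring all the means $\bar x_B$ to agree imposes at most $3(l-1)$ linear conditions. Hence $\gamma_{3(l-1)+1}\le2\Gamma_l$ by Lemma \ref{lem:minmax}(a).

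(b) Let $6m\le K$, $s=\lfloor N/(6m)\rfloor\ge N/(12m)$, and $\Theta=\sum_{k\ge2m}\theta_{(k)}$. With $s'=\lfloor K/(2m)\rfloor\ge s$, monotonicity gives
\[
\Theta\le2m\sum_{l=1}^{s'}\theta_{(2ml)}\le\frac{2ms'}{s}\sum_{l=1}^s\theta_{(2ml)}\le\frac Ns\sum_{l=1}^s\theta_{(2ml)} .
\]
Take $m$ disjoint intervals of $3s$ vertices. Call the first $s$ edges and the last $s$ edges of each interval its \emph{ramps}. Distribute the $2ms$ largest variances cyclically among the $2m$ ramps. By the last display, the variances on each ramp sum to at least $s\Theta/N$.

On each interval, let $g$ rise from $0$ to $1$ along the first ramp, equal $1$ on the $s$ middle vertices, and return to $0$ along the second ramp. On each ramp, choose the increments proportional to the variances. Then $\|g\|^2\ge s$ and $\En(g)\le2N/(s\Theta)$, so that
\[
\frac{\|g\|^2}{\En(g)}\ge\frac{s^2\Theta}{2N}\ge\frac{N\Theta}{288m^2}=\frac{\Gamma_{2m}}{72}.
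\]
The intervals contain $3sm\le N/2$ vertices, and Lemma \ref{lem:bumps} gives $\gamma_m\ge\Gamma_{2m}/144$. Thus $C_0=144$ suffices for $d=1$.
\end{proof}

\end{document}
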